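# Investment with Vintage Capital and Heterogeneous Firms: Convergence to the Equilibrium Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a competitive industry made of overlapping cohorts of firms with idiosyncratic random productivity, convex costs and possibly different discount rates. Costs may be nonsmooth or infinite, which allows entry, exit, irreversibility and a binding nonnegativity constraint on capital. Output is linear in capital, there is no aggregate risk, inverse demand is nonincreasing and Lipschitz, and the potential output of a cohort has a finite first moment in age.

Suppose that no discount rate exceeds the lowest user cost of capital, defined as the discount rate plus the expected rate of productivity decay. We prove that every equilibrium price path then converges to the unique stationary price, in mean square over unit time intervals. Investment plans converge as well if the stationary plan is unique. Convergence is exponential for bounded lifetimes and strongly convex investment costs.

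For a common positive discount rate, however large, the condition says that productivity is a supermartingale. Within a class of bounded regular productivity processes it is also necessary: when it fails, some costs and demands produce cycles. As an application, we determine the nonnegative productivity profiles for which the state-constrained vintage capital problem of Faggian, Gozzi and Kort has the turnpike property for all admissible revenues and costs.

*Key words:* Equilibrium distributions; Vintage capital; Heterogeneous firms; Turnpike property; State constraints; Entry and exit.

*Journal of Economic Literature:* C61, C62, E22, L11.

## 1. Introduction

An equilibrium distribution describes the long run of an economy only if the economy approaches it. Faggian, Gozzi and Kort [7] computed such distributions for optimal investment with vintage capital by reducing the stationary problem to one scalar equation. They indicate two further goals: the long-run behavior of optimal trajectories, and other distributed models, including those with heterogeneous agents. Their stability criteria involve the unknown value function, and concern a relaxed problem in which capital may become negative.

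This paper addresses both goals. Firms face idiosyncratic risk and may sell their capital or leave the market. The service life of a machine is therefore a random decision that depends on future prices, and output cannot be written as a fixed convolution of separate investment decisions. When discount rates differ, the usual reduction to a planner's problem is also unavailable.

Under Assumptions 2.1 below, the general part of the paper contains the following results.

- (a) If no discount rate exceeds the lowest user cost (Assumption 4.2), then every equilibrium price path converges to the stationary price, in mean square over unit intervals (Theorem 4.4). Costs need not be smooth or strictly convex. This covers entry and exit under Gibrat's law, for any volatility and any common positive discount rate, provided expected growth is below the death rate.
- (b) For bounded lifetimes and strongly convex investment costs, convergence is exponential. The rate exceeds half the gap between the lowest user cost and the highest discount rate, whatever the size of the adjustment costs (Theorem 4.5).
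- (c) For a common positive discount rate and regular productivity (Definition 4.6), convergence holds for all costs and demands if and only if productivity is a supermartingale (Theorem 4.7).
- (d) A difference in discount rates can by itself produce cycles (Proposition 4.8).

The applied part returns to the problem of [7], with its constraint $K\ge0$ restored.

- (e) For a nonnegative productivity profile $\alpha$ in the class of [7], depreciation rate $\mu$ and any fixed positive discount rate, optimal trajectories converge for all admissible data if and only if $\alpha'\le\mu\alpha$ (Theorem 5.1).

The main tool is an inequality for a single cohort (Theorem 4.3). Split the price into a *permanent* part, which is an exponential average of future prices, and a *transitory* remainder. At each age, compare the output of the cohort with what it would produce if the price had been forever equal to the current permanent price. Over the life of the cohort, this output gap is nonnegatively correlated with the transitory price. The corresponding gap in demand is negatively correlated with it. Market clearing then forces the transitory price to die out.

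Section 2 presents the model and Section 3 its precise formulation. Section 4 contains the general theorems and Section 5 the application. The proofs are collected in the appendices.

### 1.1. Literature Review

Vintage models with trade in used machines were developed by Barucci and Gozzi [2] and by Feichtinger et al. [8]. The closest work is [7]. Its explicit stability condition (Lemma 5.11 there) requires a small Lipschitz constant for the gradient of the value function. The family of stationary plans indexed by a scalar, which is central here, comes from its Theorem 5.5. Benhabib and Rustichini [3] showed that non-exponential depreciation and learning by doing can cause investment fluctuations.

General turnpike theorems restrict the discount rate in terms of curvature, as in Brock and Scheinkman [5]. Boldrin and Montrucchio [4] showed that concavity alone permits very complicated dynamics. Scheinkman [14] obtained stability without a restriction on discounting for finite-dimensional separable Hamiltonians. His theorem is the closest predecessor of ours in spirit.

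The link between industry equilibrium and surplus maximization is due to Lucas and Prescott [13]. Stationary equilibria with heterogeneous firms are studied by Hopenhayn [10] and, for irreversible investment, by Aïd, Basei and Ferrari [1]. Monotone Markov methods [11] give convergence of distributions under a fixed transition law. Here that law depends on the future of the distribution. For mean field games on the torus, Cardaliaguet and Porretta [6] prove convergence under monotonicity and small discounting, and Höfer [9] shows that limit points are stationary in discounted potential games. These results do not cover the present model.

Three classical ideas enter the proofs. The exchange of two plans is that of Topkis [15]. Testing a feedback system against a signal minus one of its averages follows Zames and Falb [16]. Comparison with a whole family of stationary solutions is inspired by Kružkov [12].

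## 2. The investment model with heterogeneous firms

At every date a unit mass of firms is born. Their life histories are described by a probability space $(\Omega,\mathcal F,\mathbb P)$ with $L^2(\Omega)$ separable. The filtration $(\mathcal F_s)_{s\ge0}$ is indexed by age and satisfies the usual conditions. Expectations represent averages over a cohort.

A firm holding capital $k_s$ at age $s$ produces $a_sk_s$. Physical depreciation and exogenous death are included in the productivity $a_s$, so $\dot k_s$ is the rate of purchases, and is negative for sales. The firm discounts at rate $\lambda_s$, and we set $\beta_s=\exp(-\int_0^s\lambda_\sigma d\sigma)$. Facing the deterministic price $p(s)$ at age $s$, it chooses an adapted plan to maximize

$$
E\Big[\int_0^\infty\beta_s\big(p(s)a_sk_s-c_s(\dot k_s)-h_s(k_s)\big)ds-C_0(k_0)\Big].\tag{2.1}
$$

Here $C_0$ and $c_s$ are investment costs and $h_s$ is an operating cost. All three may be random. When aggregate output is $Q$, the price is $R'(Q)$.

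### 2.1. Revenues and costs

The following assumptions hold throughout Sections 3 and 4.

**Assumptions 2.1.**

(i) $R\in C^1(\mathbb R)$ is concave, and $R'$ is Lipschitz with constant $L>0$.

(ii) $a\ge0$ is adapted and càdlàg, and $Ea_s^2$ is locally bounded. The process $\lambda\ge0$ is bounded and progressively measurable.

(iii) $C_0,c_s,h_s:\mathbb R\to[0,+\infty]$ are convex and lower semicontinuous. They are normal integrands, with $C_0$ measurable for $\mathcal F_0$ and $c,h$ progressively measurable. The plan $k\equiv0$ has finite cost in (2.1).

(iv) $h_s=+\infty$ outside $[0,\bar k_s]$, where $\bar k$ is progressively measurable and $E\int_0^N\bar k_s^2ds<\infty$ for every $N$. The potential output $\bar q(s):=E[a_s\bar k_s]$ satisfies

$$
\int_0^\infty(1+s)\,\bar q(s)\,ds<\infty.\tag{2.2}
$$

Costs with an integrable lower bound can be made nonnegative by adding terms that do not depend on the plan. Receipts from resale are included in this way. Suitable choices of costs are the following.

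(A) *Adjustment costs with a state constraint.* The functions $C_0,c_s$ are strongly convex, and $h_s=0$ on $[0,\bar k_s]$.

(B) *Entry and exit.* Take $\bar k=1$. On $[0,1]$ let $C_0(k)=\xi k$ and $h_s(k)=\varphi_sk$, with a bounded random entry cost $\xi\ge0$ and fixed cost $\varphi_s\ge0$. Let $c_s(v)=0$ for $v\le0$. All other values are $+\infty$. Then $k_s$ is the probability that the firm is active. This is a continuous-time model of the type of [10], with a finite flow of potential entrants.

(C) *Costly or impossible reversal.* Take $c_s(v)=\kappa_1v^++\kappa_2v^-$ with $\kappa_1\ge0$ and $\kappa_2\in[0,+\infty]$.

A basic example of productivity is Gibrat's law. Here $a$ is a geometric Brownian motion with expected growth rate $g$, killed at an independent exponential time of rate $\mu>g$. It is a supermartingale, and (2.2) holds when $\bar k$ is bounded.

## 3. The theoretical framework

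### 3.1. Notation

We write $E_s=E[\,\cdot\,|\mathcal F_s]$. The letter $C$ denotes a constant that may change from line to line.

Fix a positive continuous function $\varpi$ such that $\bar k$ has finite norm for $\|k\|^2=E\int_0^\infty\varpi(s)k_s^2ds$. Let $\mathcal K$ be the set of progressively measurable processes with $0\le k\le\bar k$. It is convex and weakly compact for this Hilbert norm.

### 3.2. The problem of a cohort

A plan on $[0,N]$ is *smooth* if it is adapted and absolutely continuous, with $E[k_0^2+\int_0^N\dot k_s^2ds]<\infty$. For smooth plans set

$$
\Gamma_N^0(k)=E\Big[C_0(k_0)+\int_0^N\beta_s\big(c_s(\dot k_s)+h_s(k_s)\big)ds\Big],
$$

and set $\Gamma_N^0=+\infty$ otherwise.

In examples (B) and (C), optimal plans may jump. To admit such plans, let $\Gamma_N$ be the lower semicontinuous envelope of $\Gamma_N^0$ in $L^2([0,N]\times\Omega)$, and let $\Gamma=\sup_N\Gamma_N$. In example (B) this admits all randomized entry decisions and exit times.

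For a bounded measurable price $p$, the precise form of (2.1) is

$$
\Pi_p(k)=E\int_0^\infty\beta_sp(s)a_sk_s\,ds-\Gamma(k),\qquad k\in\mathcal K.
$$

Let $\mathcal O(p)$ be its set of maximizers. A real number $y$ also denotes the constant price $y$.

The next assumption is in force only where it is mentioned.

**Assumption 3.1.** There are $\bar s<\infty$ and $\kappa>0$ such that $a_s=0$ for $s\ge\bar s$, and the functions $C_0(v)-\kappa v^2$ and $c_s(v)-\kappa v^2$ are convex.

**Lemma 3.2.** *The set $\mathcal O(p)$ is nonempty, closed and convex. It contains every weak limit point of a maximizing sequence. If $k\in\mathcal O(p)$ and $k'\in\mathcal O(p')$, then*

$$
E\int_0^\infty\beta_s\,(p'(s)-p(s))\,a_s(k_s-k_s')^+ds\le0.\tag{3.1}
$$

*Under Assumption 3.1, optimal plans are smooth and*

$$
E\Big[(k_0-k_0')^2+\int_0^{\bar s}(\dot k_s-\dot k_s')^2ds\Big]\le C\|p-p'\|_{L^2(0,\bar s)}^2.\tag{3.2}
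$$

### 3.3. Equilibrium paths

**Definition 3.3.** Let $Q_0\ge0$ be bounded and integrable on $[0,\infty)$. An *equilibrium path* consists of a price $p$ and a measurable family of plans $k^\tau\in\mathcal O(p(\tau+\cdot))$, $\tau\ge0$, such that for almost every $t$

$$
p(t)=R'(Q(t)),\qquad Q(t)=Q_0(t)+\int_0^tE[a_sk_s^{t-s}]\,ds.
$$

The function $Q_0$ is the output of the firms already present at time zero. We impose nothing else on their behavior. If they are earlier cohorts with plans in $\mathcal K$, then $Q_0(t)\le\int_t^\infty\bar q$, so the requirement on $Q_0$ follows from (2.2).

**Remark 3.4.** The convergence theorems concern every equilibrium path and do not use an existence result. For a constant $\lambda>0$, equilibria are obtained by maximizing discounted surplus, as in [13]. Under Assumption 3.1 they also exist for unequal discount rates. Indeed, by (3.2), the map from a conjectured $Q-Q_0$ to the resulting one is continuous for locally uniform convergence and has bounded equicontinuous range, so the Schauder–Tychonoff theorem applies.

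## 4. Equilibrium points

### 4.1. Characterization of equilibrium points

Choose $k^{(y)}\in\mathcal O(y)$ for each rational $y$. By (3.1), $E[a_sk_s^{(y)}]$ is nondecreasing in $y$ for almost every $s$. For real $y$, let $f^-(y,s)$ and $f^+(y,s)$ be its left and right limits, and put

$$
S^\pm(y)=\int_0^\infty f^\pm(y,s)\,ds.
$$

The interval $[S^-(y),S^+(y)]$ is the long-run supply at price $y$.

An *equilibrium point* is a pair $(\eta^*,k^*)$ with

$$
k^*\in\mathcal O(\eta^*),\qquad \eta^*=R'(Q^*),\qquad Q^*=E\int_0^\infty a_sk_s^*\,ds.
$$

The laws of $(a_s,k_s^*)$, $s\ge0$, form the corresponding equilibrium distribution.

**Proposition 4.1.** *An equilibrium point exists, and its price $\eta^*$ is unique.*

### 4.2. The permanent price inequality

**Assumption 4.2.** There is a constant $\rho>0$ such that $\lambda_s\le\rho$ and

$$
b_s:=e^{\rho s}\beta_sa_s\quad\text{is a supermartingale.}
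$$

Suppose productivity has expected decay rate $d_s$, meaning that $a_s+\int_0^sd_\sigma a_\sigma d\sigma$ is a martingale. Then Assumption 4.2 holds whenever

$$
\lambda_s\le\rho\le\lambda_s+d_s.
$$

In words, no discount rate exceeds the lowest user cost $\lambda_s+d_s$. For a constant $\lambda>0$, Assumption 4.2 holds exactly when $a$ is a supermartingale.

For a bounded price $p$, define its permanent and transitory parts by

$$
\eta(t)=\rho\int_t^\infty e^{-\rho(\sigma-t)}p(\sigma)\,d\sigma,\qquad r=p-\eta=-\eta'/\rho.\tag{4.1}
$$

**Theorem 4.3 (Permanent price inequality).** *Let Assumption 4.2 hold, let $p$ be bounded and measurable, and let $k\in\mathcal O(p)$. Set $\hat f(s)=f^-(\eta(s),s)$ where $r(s)>0$, and $\hat f(s)=f^+(\eta(s),s)$ elsewhere. Then*

$$
\int_0^\infty w(s)\big(E[a_sk_s]-\hat f(s)\big)\,r(s)\,ds\ge0\tag{4.2}
$$

*for every deterministic, positive, bounded Lipschitz function $w$ with $0\le w'(s)\le(\rho-\lambda_s)w(s)$ almost everywhere. In particular, (4.2) holds for $w=1$.*

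### 4.3. Stability

**Theorem 4.4 (Global convergence).** *Let Assumption 4.2 hold. Along every equilibrium path, $r\in L^2(0,\infty)$ and*

$$
\lim_{T\to\infty}\int_T^{T+1}|p(t)-\eta^*|^2dt=0.\tag{4.3}
$$

*Every weak limit point of $k^\tau$ as $\tau\to\infty$ belongs to $\mathcal O(\eta^*)$. If $\mathcal O(\eta^*)=\{k^*\}$, then $\|k^\tau-k^*\|\to0$.*

In the last case the cross-section of firms converges as well. A change of variables gives, for every $N$,

$$
\lim_{T\to\infty}\int_T^{T+1}\!\!\int_0^NE|k_s^{t-s}-k_s^*|^2\,ds\,dt=0.
$$

**Theorem 4.5 (Speed of convergence).** *Let Assumptions 3.1 and 4.2 hold, with $\lambda_s\le\rho-\delta$ for some $\delta\ge0$. There are $M<\infty$ and $\gamma>\delta/2$ such that every equilibrium path with $Q_0=0$ on $[\bar s,\infty)$ satisfies*

$$
|p(t)-\eta^*|+\sup_{s\le\bar s}\big(E|k_s^t-k_s^*|^2\big)^{1/2}\le Me^{-\gamma t}\qquad\text{for almost every }t\ge\bar s.
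$$

### 4.4. Cycles

**Definition 4.6.** Productivity is *regular* if:

- $a$ is bounded and $\int_0^\infty(1+s)Ea_s\,ds<\infty$;
- $a_s-\int_0^sa'_\sigma d\sigma$ is a martingale, for a progressively measurable $a'$ with $E\int_0^N|a_s'|ds<\infty$ for all $N$;
- $a'=0$ almost everywhere on $\{a=0\}$.

The last condition is automatic if $a$ is positive or deterministic.

**Theorem 4.7.** *Fix a constant discount rate $\lambda>0$ and a regular productivity $a$. The following are equivalent.*

*(i) $a$ is a supermartingale.*

*(ii) For all revenues and costs satisfying Assumptions 2.1, every equilibrium path satisfies (4.3).*

*If (i) fails, there is an equilibrium with a nonconstant periodic price. It has linear demand, uniformly strongly convex investment costs and $h_s=0$ on $[0,\bar k_s]$. All its cohorts optimize, including those born before time zero.*

For regular productivity, then, expected growth in some states is enough to make cycles possible. This happens, for example, under sufficiently strong mean reversion.

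With unequal discount rates, the supermartingale property alone no longer suffices.

**Proposition 4.8.** *Let $a_s=1_{[0,\bar s)}(s)$ with $0<\bar s<\infty$. Suppose firms are divided at birth into two groups of positive mass, with constant discount rates $0<\lambda_1<\lambda_2$. For some linear demand and uniformly strongly convex investment costs, there is an equilibrium with a nonconstant periodic price.*

Each group alone satisfies Assumption 4.2, but no single $\rho$ serves both. We do not claim that Assumption 4.2 is necessary for every configuration of unequal discount rates.

## 5. Application to Optimal Investment with Vintage Capital

Let $\bar s<\infty$, $\lambda>0$, $\mu>0$ and $0\le\alpha\in H^1(0,\bar s)$. Given $0\le x\in L^2(0,\bar s)$, the problem of [7, Section 2] is to maximize

$$
\int_0^\infty e^{-\lambda t}\Big[R\Big(\int_0^{\bar s}\alpha(s)K(t,s)ds\Big)-C_0(u_0(t))-\int_0^{\bar s}c_1(s,u_1(t,s))ds\Big]dt
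$$

subject to

$$
\partial_tK+\partial_sK+\mu K=u_1,\qquad K(t,0)=u_0(t),\qquad K(0,\cdot)=x,\qquad K\ge0.
$$

Controls are square integrable with weight $e^{-\lambda t}$. We retain the constraint $K\ge0$, which is set aside in [7, Remark 2.1].

Call the data *admissible* if $R$ satisfies Assumption 2.1(i) and the costs have the following properties:

- they are uniformly strongly convex normal integrands;
- they have an integrable lower bound;
- zero investment has finite total cost.

Uniform strong convexity is equivalent to a uniform Lipschitz bound on the derivatives of the convex conjugates, which is the form used in [7]. An *equilibrium distribution* is an initial datum whose optimal trajectory is constant.

**Theorem 5.1.**

*(i) Suppose $\alpha'\le(\mu-\delta)\alpha$ almost everywhere, with $\delta\ge0$. For all admissible data there is a unique equilibrium distribution $\bar K$. There are $M<\infty$ and $\gamma>\delta/2$, independent of $x$, such that the optimal trajectory satisfies*

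$$
\|K(t,\cdot)-\bar K\|_{L^\infty(0,\bar s)}\le Me^{-\gamma t},\qquad t\ge2\bar s.
$$

*(ii) Suppose $\alpha(\bar s)=0$, as in [7, Assumptions 2.2], and $\alpha'>\mu\alpha$ on a set of positive measure. Then some admissible data have a nonconstant periodic optimal trajectory.*

When the distribution computed in [7, Theorem 5.5] is nonnegative, it is also optimal for the constrained problem, so in case (i) it equals $\bar K$. For constant $\alpha$, as in [7, Section 6], part (i) gives a rate greater than $\mu/2$ for every discount rate and all admissible data.

## Appendix A. Proofs of Subsections 3.2 and 4.1

**Proof of Lemma 3.2.** The functional $\Gamma$ is convex, lower semicontinuous and finite at zero. Revenue is affine and, by dominated convergence, continuous on $\mathcal K$. It is therefore weakly continuous there, and so is total output $E\int ak$. The first assertions follow from weak compactness.

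For smooth $k,k'$, the values of $k\wedge k'$ and $k\vee k'$ are a permutation of those of $k$ and $k'$. The same holds almost everywhere for their derivatives. The two pairs thus have the same total cost $\Gamma_N^0$. Passing to the envelope and letting $N\to\infty$ gives

$$
\Gamma(k\wedge k')+\Gamma(k\vee k')\le\Gamma(k)+\Gamma(k').
$$

Consequently

$$
\Pi_p(k\wedge k')+\Pi_{p'}(k\vee k')\ge\Pi_p(k)+\Pi_{p'}(k')+E\int_0^\infty\beta(p'-p)a(k-k')^+ds.\tag{A.1}
$$

For optimal plans this implies (3.1). It also shows that, when maximizers are unique, $p\le p'$ implies $k\le k'$. This comparison principle holds with the same proof for finite-horizon problems without bounds on $k$.

If the investment costs are strongly convex, then $c_s(v)\ge\kappa v^2/2-c_s(0)$, and likewise for $C_0$. The sublevel sets of $\Gamma_N^0$ are then weakly compact in the variables $(k_0,\dot k)$. Hence $\Gamma_N=\Gamma_N^0$, and plans of finite cost are smooth.

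Finally, let $I^2$ be the left side of (3.2). Compare each of $k,k'$ with their midpoint and add the two inequalities. Under Assumption 3.1 this gives

$$
I^2\le C\,E\int_0^{\bar s}\beta(p-p')a(k-k')\,ds\le C\|p-p'\|_{L^2(0,\bar s)}\,I.\qquad\square
$$

**Proof of Proposition 4.1.** By (3.1), every $k\in\mathcal O(y)$ satisfies

$$
f^-(y,s)\le E[a_sk_s]\le f^+(y,s)\quad\text{for almost every }s.\tag{A.2}
$$

As $y'\to y$, weak limit points of $k^{(y')}$ belong to $\mathcal O(y)$. So both $S^-(y)$ and $S^+(y)$ are total outputs of optimal plans. By convexity, the total outputs of $\mathcal O(y)$ fill exactly $[S^-(y),S^+(y)]$.

The correspondence $y\mapsto y-R'([S^-(y),S^+(y)])$ is a strictly increasing function with its jumps filled in. It tends to $\pm\infty$ as $y\to\pm\infty$. It therefore contains zero at exactly one $y$. $\square$

## Appendix B. Proofs of Subsection 4.2

We first prove an inequality for monotone functions. We then establish (4.2) for regularized problems and pass to the limit.

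Fix an interval $J=[y_-,y_+]$ containing the values of $p$. Let $\mathcal M$ be the convex cone of nondecreasing Lipschitz functions $g:J\to\mathbb R$ with $g(y_-)\le0\le g(y_+)$. For $F,g\in\mathcal M$ with zeros $y_F,y_g$, define

$$
[F,g]:=\int_{y_F}^{y_g}F\,dg=\max_{y\in J}\int_y^{y_g}F\,dg=\max_{y\in J}\Big(-\int_{y_F}^yg\,dF\Big).\tag{B.1}
$$

The integrals are oriented. By monotonicity, the first maximum is attained at every zero of $F$, and the second at every zero of $g$. Their values agree by integration by parts. Thus $[F,g]$ does not depend on the zeros chosen, is nonnegative, and is positively homogeneous in $g$. Geometrically, it is the area enclosed by the curve $(F,g)$ and the coordinate axes.

**Lemma B.1.** *Let $F_0,F_1,g,e\in\mathcal M$. Let $\psi:\mathbb R\to\mathbb R$ be continuous and nondecreasing, with $\psi(0)=0$. Then*

$$
[F_0,g]-[F_0,e]\le[F_1,g]-[F_1,e]+(\operatorname{Lip}g+\operatorname{Lip}e)\int_J|F_1-F_0-\psi(e-g)|\,dy.
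$$

*Proof.* Put $F_\theta=(1-\theta)F_0+\theta F_1$, and let $y_\theta$ be a zero of $F_\theta$. By (B.1), $[F_\theta,g]$ and $[F_\theta,e]$ are maxima of affine functions of $\theta$ with bounded slopes. They are therefore Lipschitz, and for almost every $\theta$

$$
\frac d{d\theta}\big([F_\theta,g]-[F_\theta,e]\big)=\int_{y_\theta}^{y_g}(F_1-F_0)\,dg-\int_{y_\theta}^{y_e}(F_1-F_0)\,de.
$$

Replacing $F_1-F_0$ by $\psi(e-g)$ changes the right side by at most the error term in the statement. Let $\Psi(x)=\int_0^x\psi\ge0$. After the replacement, the right side is

$$
-\int_{y_\theta}^{y_g}\psi(e-g)\,d(e-g)+\int_{y_e}^{y_g}\psi(e-g)\,de
=\Psi\big((e-g)(y_\theta)\big)+\int_{y_e}^{y_g}\big(\psi(e-g)-\psi(e)\big)\,de.
$$

If $y_e\le y_g$, then $g\le0$ between these points, so the last integral is nonnegative. If $y_e>y_g$, then $g\ge0$ between them and the orientation is reversed, with the same conclusion. Integrating in $\theta$ proves the lemma. $\square$

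A *regularized problem* consists in maximizing, over smooth plans on $[0,N]$,

$$
E\Big[\int_0^N\big(e^{-\rho s}b_sp(s)k_s-\tilde c_s(\dot k_s)-\tilde h_s(k_s)\big)ds-\tilde C_0(k_0)\Big].
$$

Here $b$ is a bounded nonnegative càdlàg supermartingale. The costs are nonnegative convex normal integrands, integrable at zero. The functions $\tilde C_0,\tilde c_s$ are uniformly strongly convex, and $\tilde h_s$ is finite with uniformly Lipschitz derivative. We write $a_s=e^{-\rho s}b_s/\beta_s$.

**Lemma B.2.** *In a regularized problem, let $k$ be optimal at the price $p$, and let $k^y$ be optimal at the constant price $y$. For $w$ as in Theorem 4.3,*

$$
\int_0^Nw(s)\,E\big[a_s(k_s-k_s^{\eta(s)})\big]\,r(s)\,ds\ge0.
$$

*Proof.* **Step 1: optimality conditions.** The maximizer is unique. Revenue minus operating cost is Fréchet differentiable in $(k_0,\dot k)$, with gradient

$$
z_s=E_s\int_s^N\big(e^{-\rho\sigma}b_\sigma p(\sigma)-\tilde h_\sigma'(k_\sigma)\big)d\sigma.
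$$

Hence $k_0=\phi(z_0)$ and $\dot k_s=\phi_s(z_s)$, where $\phi=(\tilde C_0^*)'$ and $\phi_s=(\tilde c_s^*)'$ are nondecreasing and uniformly Lipschitz. Define $z^y$ in the same way. For $y\in J$ set

$$
D_s(y)=k_s^y-k_s,\qquad Z_s(y)=z_s^y-z_s,\qquad H_s(y)=\tilde h_s'(k_s^y)-\tilde h_s'(k_s).
$$

By comparison, $k^y$ is nondecreasing in $y$, and $k^{y_-}\le k\le k^{y_+}$.

Let $y<y'$. Monotonicity of $\tilde h'$ gives $z^{y'}-z^y\le C(y'-y)$. The equations for $k$ then give $0\le k^{y'}-k^y\le C(y'-y)$. Substituting this back yields $|z^{y'}-z^y|\le C(y'-y)$.

It follows that $D,H,Z$ are bounded and Lipschitz in $y$, with deterministic constants, and that $D$ is uniformly Lipschitz in $s$. We choose versions that are càdlàg in $s$ for rational $y$, and extend them by continuity. Note that $D_s,H_s\in\mathcal M$.

Next define

$$
e_s(y)=\frac{e^{-\rho s}}\rho\big(y-\eta(s)\big)=\int_s^\infty e^{-\rho\sigma}(y-p(\sigma))\,d\sigma,\qquad G_s=b_se_s-Z_s.
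$$

With the convention $b_\sigma=0$ for $\sigma>N$, we have

$$
G_s(y)=\int_s^\infty e^{-\rho\sigma}(b_s-E_sb_\sigma)(y-p(\sigma))\,d\sigma+E_s\int_s^NH_\sigma(y)\,d\sigma.\tag{B.2}
$$

The supermartingale property shows that $G_s\in\mathcal M$. Also $e_s\in\mathcal M$. We will follow the bounded nonnegative variables

$$
X_s=[D_s,G_s],\qquad Y_s=b_s[D_s,e_s].
$$

Put $V_s=w(s)/\beta_s$. The hypothesis on $w$ gives $0\le V'\le\rho V$. Partition $[0,N]$ with uniform mesh $\Delta$, and let $s<s'$ be consecutive points.

**Step 2: arrival of information.** By (B.2),

$$
G_s=E_sG_{s'}+(b_s-E_sb_{s'})e_{s'}+E_s\int_s^{s'}H_\sigma\,d\sigma+\mathcal R.\tag{B.3}
$$

Here $\mathcal R$ is the part over $[s,s']$ of the first integral in (B.2), so $|\mathcal R|\le C\Delta(b_s-E_sb_{s'})$.

Let $y_0$ and $y_1$ be the smallest zeros of $D_s$ and $G_s$. Consider the bounded $\mathcal F_s$-measurable linear functional

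$$
\mathcal T(g)=-\int_{y_0}^{y_1}g\,dD_s.
$$

By (B.1), $\mathcal T(G_s)=X_s$, and $\mathcal T(g)\le[D_s,g]$ for all $g\in\mathcal M$. For $\sigma\in[s,s']$, monotonicity of $H_\sigma$ gives

$$
\mathcal T(H_\sigma)\le-H_\sigma(y_0)D_s(y_1)\le C|D_\sigma(y_0)|\le C\Delta,
$$

where we used $D_s(y_0)=0$.

Apply $V_s\mathcal T$ to (B.3) and take expectations. By Fubini's theorem and $b_s-E_sb_{s'}\ge0$,

$$
E\,V_s\big(X_s-b_s[D_s,e_{s'}]\big)\le E\,V_s\big([D_s,G_{s'}]-b_{s'}[D_s,e_{s'}]\big)+C\Delta\big(\Delta+Eb_s-Eb_{s'}\big).\tag{B.4}
$$

**Step 3: investment.** For each history, define

$$
\psi(x)=\int_s^{s'}\big(\phi_\sigma(z_\sigma+x)-\phi_\sigma(z_\sigma)\big)d\sigma.
$$

Then $|D_{s'}-D_s-\psi(Z_{s'})|\le C\int_s^{s'}|Z_\sigma-Z_{s'}|d\sigma$. Since $Z_{s'}=b_{s'}e_{s'}-G_{s'}$, Lemma B.1 gives

$$
[D_s,G_{s'}]-b_{s'}[D_s,e_{s'}]\le X_{s'}-Y_{s'}+C\int_J\int_s^{s'}|Z_\sigma-Z_{s'}|\,d\sigma\,dy.\tag{B.5}
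$$

At birth, apply the same lemma with $F_0=0$, $F_1=D_0$ and $\psi(x)=\phi(z_0+x)-\phi(z_0)$. The error term vanishes, and we obtain $X_0\ge Y_0$. At age $N$ we have $Z_N=0$, so $X_N=Y_N$.

**Step 4: change of the permanent price.** Directly from (B.1),

$$
b_s[D_s,e_{s'}]=e^{-\rho\Delta}Y_s+\frac{e^{-\rho s'}}\rho\,b_s\int_{\eta(s)}^{\eta(s')}D_s(y)\,dy.\tag{B.6}
$$

Set $\mathcal L_s=E\,V_s(X_s-e^{-\rho\Delta}Y_s)$. Since $e^{-\rho\Delta}V_{s'}\le V_s\le V_{s'}$ and $X,Y\ge0$, we have $E\,V_s(X_{s'}-Y_{s'})\le\mathcal L_{s'}$. Also $V_se^{-\rho s}b_s=w(s)a_s$. Combining (B.4)–(B.6) therefore gives

$$
\mathcal L_s-\mathcal L_{s'}\le\frac{e^{-\rho\Delta}}\rho\,w(s)\,E\Big[a_s\int_s^{s'}D_s(\eta(\sigma))\,\eta'(\sigma)\,d\sigma\Big]+\mathrm{err}_s.
$$

Sum over the partition. The errors from (B.4) total $O(\Delta)$. The total error from (B.5) tends to zero, by right continuity of $Z$ and bounded convergence. By Step 3, $\mathcal L_0\ge0$ and $\mathcal L_N=O(\Delta)$. Letting $\Delta\to0$, we obtain

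$$
0\le\frac1\rho\int_0^Nw(s)\,E[a_sD_s(\eta(s))]\,\eta'(s)\,ds.
$$

Since $\eta'=-\rho r$, this is the claim. $\square$

**Proof of Theorem 4.3.** Fix $k\in\mathcal O(p)$. We modify the problem in four successive steps, following its maximizers at the price $p$ and at every constant rational price.

1. Add $\varepsilon\|\cdot-k\|^2$ to $\Gamma$. At $p$, the unique maximizer is $k$. At a constant price $y$, the maximizer is no farther from $k$ than any point of $\mathcal O(y)$. As $\varepsilon\to0$ its weak limit points lie in $\mathcal O(y)$, so it converges in norm to the projection of $k$ on $\mathcal O(y)$.

2. Replace $\Gamma$ by $\Gamma_N$, and stop output at age $N$. Ages above $N$ now separate from the problem and can be discarded.

3. Replace $\Gamma_N(k')$ by $\Gamma_N^0(k')+\varepsilon'E[(k_0')^2+\int_0^N(\dot k_s')^2ds]$. By definition of the envelope, as $\varepsilon'\to0$ the maximizers form a maximizing family for the problem of Step 2. They converge in norm because of the quadratic term added in Step 1.

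4. Replace $b$ by $b\wedge n$, which is again a supermartingale. Replace the operating cost $x\mapsto\beta_sh_s(x)+\varepsilon\varpi(s)(x-k_s)^2$ by its infimal convolution with $nx^2$. The resulting problem is regularized.

Maximizers also converge in norm as $N\to\infty$ in Step 2 and as $n\to\infty$ in Step 4. In both cases, uniformly strongly convex lower semicontinuous costs increase to the previous cost, and revenues converge uniformly on bounded sets of admissible plans. (In Step 4 the variables are the initial value and the derivative of the plan.) Lower semicontinuity identifies the weak limit and gives convergence of the optimal values. Strong convexity then gives convergence in norm.

A diagonal choice yields a sequence of regularized problems with the following properties. Their mean outputs at $p$, extended by zero after the horizon, converge in $L^1(0,\infty)$ to $E[a_sk_s]$. For every rational $y$, their mean outputs $f_n(y,\cdot)$ converge in $L^1$ to that of an element of $\mathcal O(y)$. Along a subsequence, each convergence also holds almost everywhere with an integrable bound.

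Each $f_n$ is nondecreasing in $y$. Together with (A.2), this gives for almost every $s$

$$
f^-(\eta(s),s)\le\liminf_nf_n(\eta(s),s)\le\limsup_nf_n(\eta(s),s)\le f^+(\eta(s),s).
$$

Moreover, $f_n(\eta(s),s)$ lies between the outputs at two fixed rational prices, so it has an integrable bound. Lemma B.2 and Fatou's lemma now give (4.2). $\square$

## Appendix C. Proofs of Subsection 4.3

**Proof of Theorem 4.4.** Output lies in $[0,\hat Q]$, where $\hat Q=\|Q_0\|_\infty+\int\bar q$. Thus $p$, $\eta$ and $\eta^*$ lie in the compact interval $R'([0,\hat Q])$.

Write $S=S^+$. The functions $S^\pm$ differ only on a countable set, and $r=0$ almost everywhere on each level set of $\eta$. Hence $S^\pm(\eta)r=S(\eta)r$ almost everywhere.

*Supply.* For $s\le t$ put

$$
v(t,s)=E[a_sk_s^{t-s}]-f^\mp(\eta(t),s),
$$

taking $f^-$ where $r(t)>0$ and $f^+$ elsewhere. Then $|v(t,s)|\le\bar q(s)$. Theorem 4.3 gives, for each cohort $\tau$,

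$$
\int_0^\infty v(\tau+s,s)\,r(\tau+s)\,ds\ge0.
$$

Integrate over $\tau\in[0,T]$ and set $t=\tau+s$. The part with $t>T$ is at most $C\int s\,\bar q(s)ds$ in absolute value. For $t\le T$, the quantity $r(t)\int_0^tv(t,s)ds$ differs from $(Q-S(\eta))r$ by at most $C\big(Q_0(t)+\int_t^\infty\bar q\big)$, which is integrable. Therefore

$$
\int_0^T(Q-S(\eta))\,r\,dt\ge-C\qquad\text{for all }T.\tag{C.1}
$$

*Demand.* For $y\in R'([0,\hat Q])$, let $\mathcal D(y)$ be the smallest point of $[0,\hat Q]$ at which $R'$ equals $y$. Set

$$
\Theta(y)=\int_{\eta^*}^y\big(S(y')-\mathcal D(y')\big)\,dy'.
$$

The integrand has the sign of $y'-\eta^*$, so $\Theta$ is bounded and nonnegative. Since $R'$ is nonincreasing and $L$-Lipschitz, $(Q-\mathcal D(\eta))r\le-r^2/L$. Using (4.1), we obtain

$$
(Q-S(\eta))\,r\le-\frac{r^2}L+\frac1\rho\frac d{dt}\Theta(\eta).\tag{C.2}
$$

Together, (C.1) and (C.2) give $r\in L^2(0,\infty)$.

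*Identification of the limit.* Let $t_n\to\infty$ with $\eta(t_n)\to y$. By (4.1), $p(t_n+\cdot)\to y$ in $L^2_{\rm loc}(\mathbb R)$. Suppose $y>\eta^*$. Inequality (3.1), applied to $k^*$ and $k^\tau$, gives

$$
(y-\eta^*)\,E\int_0^\infty\beta_sa_s(k_s^*-k_s^\tau)^+ds\le\int_0^\infty|p(\tau+s)-y|\,\bar q(s)\,ds.
$$

The right side is bounded, and it tends to zero for $\tau=t_n+\theta$ with $\theta$ fixed. Since $\beta_s\ge e^{-\rho s}$, for every $N\le t_n$ we have

$$
\int_{t_n}^{t_n+1}(Q^*-Q)^+dt\le e^{\rho N}\int_{t_n-N}^{t_n+1}E\int_0^\infty\beta_sa_s(k_s^*-k_s^\tau)^+ds\,d\tau+\int_N^\infty\bar q.
$$

Letting $n\to\infty$ and then $N\to\infty$ shows that the left side tends to zero. But $(p-\eta^*)^+\le L(Q^*-Q)^+$, which contradicts $y>\eta^*$.

The case $y<\eta^*$ is symmetric, using also $\int_{t_n}^{t_n+1}Q_0\to0$. Hence $\eta(t)\to\eta^*$, and (4.3) follows.

*Convergence of plans.* By (4.3), the revenue at $p(\tau+\cdot)$ converges to the revenue at $\eta^*$, uniformly on $\mathcal K$. So $k^\tau$ is a maximizing family for $\Pi_{\eta^*}$, and its weak limit points lie in $\mathcal O(\eta^*)$.

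By (A.1), $k^\tau\wedge k^*$ and $k^\tau\vee k^*$ are maximizing families too. If $\mathcal O(\eta^*)=\{k^*\}$, their difference $|k^\tau-k^*|$ therefore tends weakly to zero. Its inner product with $\bar k$ is at least $\|k^\tau-k^*\|^2$, which proves convergence in norm. $\square$

**Proof of Theorem 4.5.** By (3.2), $f^+=f^-$. For $t'\ge0$, (4.1) gives $|p(t')-\eta(t)|\le|r(t')|+\rho\,|\int_t^{t'}r|$. Applying (3.2) to the cohort born at $t-s$ and the constant price $\eta(t)$, we get

$$
|v(t,s)|\le C\|r\|_{L^2(t-s,\,t-s+\bar s)}\qquad(s\le\bar s).\tag{C.3}
$$

Also $v(t,s)=0$ for $s>\bar s$, and $\int_0^{\bar s}v(t,s)ds=Q(t)-S(\eta(t))$ for $t\ge\bar s$.

Let $w(t)=e^{\delta\min(t,N)}$ and $T\ge\bar s$. Apply (4.2) with the weight $w(\tau+\cdot)$, and integrate over $\tau\ge T$. The integral converges absolutely, by (C.3) and $r\in L^2$. Estimating the part with $t<T+\bar s$ by (C.3) gives

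$$
\int_{T+\bar s}^\infty w\,(Q-S(\eta))\,r\,dt\ge-C\int_T^{T+2\bar s}wr^2dt.
$$

The constant does not depend on $N$, on $T$ or on the path.

Now use (C.2). Since $w'\ge0$ and $\Theta\ge0$, integration by parts gives

$$
\int_{T+\bar s}^{T'}w\,\frac d{dt}\Theta(\eta)\,dt\le w(T')\,\Theta(\eta(T')),
$$

and the right side tends to zero as $T'\to\infty$. Thus $\int_{T+\bar s}^\infty wr^2\le C\int_T^{T+2\bar s}wr^2$.

Letting $N\to\infty$, we see that $\mathcal E(T)=\int_T^\infty e^{\delta t}r^2dt$ is finite and satisfies

$$
\mathcal E(T+2\bar s)\le C\big(\mathcal E(T)-\mathcal E(T+2\bar s)\big).
$$

So $\mathcal E$ decreases at least by the factor $C/(1+C)$ over each interval of length $2\bar s$. After time $\bar s$, prices lie in an interval independent of the path, so the same inequality bounds $\mathcal E(\bar s)$ uniformly. Hence $\|r\|_{L^2(T,\infty)}\le Ce^{-\gamma T}$ for some $\gamma>\delta/2$.

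Finally, $y-R'(S(y))$ has slope at least one and vanishes at $\eta^*$. Therefore

$$
|\eta-\eta^*|\le|\eta-R'(S(\eta))|\le|r|+L\,|Q-S(\eta)|.
$$

With (C.3) and boundedness of prices, this gives $\|p-\eta^*\|_{L^2(T,\infty)}\le Ce^{-\gamma T}$ for $T\ge\bar s$. The estimate for plans follows from (3.2). The pointwise estimate for $p$ then follows from Definition 3.3. $\square$

## Appendix D. Proofs of Subsection 4.4 and Section 5

The cycles are built from firms that buy capital near one age and sell all of it near another.

**Lemma D.1.** *Let $a$ be bounded with $\int_0^\infty(1+s)Ea_s\,ds<\infty$, and let $\lambda>0$ be constant. Fix $0\le s_1<s_2$ and $A\in\mathcal F_{s_1}$, and write $m(s)=E_{s_1}a_s$.*

*For each small $\varepsilon>0$ there are uniformly strongly convex investment costs, with $\bar k=2$ and $h_s=0$ on $[0,2]$, that have the following property. If $\varepsilon_0>0$ is small and all cohorts $\tau\in\mathbb R$ optimize at $p(t)=1+\varepsilon_0\cos\nu t$, then*

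$$
Q(t)=Q^\circ+\varepsilon_0\operatorname{Re}\big(g_\varepsilon(\nu)e^{i\nu t}\big)
$$

*for a constant $Q^\circ$. The functions $g_\varepsilon$ are continuous, and as $\varepsilon\to0$ they converge locally uniformly to*

$$
g_0(\nu)=\frac12E\Big[1_A\int_{s_1}^{s_2}m(s)e^{-i\nu s}ds\int_{s_1}^{s_2}m(s)e^{(-\lambda+i\nu)s}ds\Big].\tag{D.1}
$$

*The optimal plans remain optimal if the upper bound $\bar k$ is removed.*

*Proof.* Put $s_3=s_2+\varepsilon$ and $I=[s_1,s_1+\varepsilon]\cup[s_2,s_3]$. Define

$$
\chi=\varepsilon^{-1}1_I,\qquad \ell(s)=\int_s^\infty\chi,\qquad k^\circ=1_A\min(\ell,2-\ell),\qquad B_s=E_s\int_s^\infty\beta_\sigma a_\sigma\,d\sigma.
$$

On $I\times A$, choose

$$
\beta_sc_s(v)=\frac1{2\varepsilon}\big(\varepsilon(v-\dot k_s^\circ)+1+B_s\big)^2.
$$

Elsewhere let $c_s$ be zero at $v=0$ and infinite otherwise, and take $C_0$ of this last form.

Consider a cohort facing the price $1+\tilde p$, with $|\tilde p|\le\varepsilon_0$. On $[s_1,s_3]$ set

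$$
U_s=E_s\int_s^{s_3}\ell\beta a\tilde p\,d\sigma,\qquad n_s=\int_{s_1}^s\frac{\chi U}{\ell^2}\,d\sigma,\qquad k=k^\circ+1_A\,\ell n,
$$

and let $k=0$ at other ages. We have $|U|\le C\varepsilon_0\ell^2$, and hence $|n|\le C\varepsilon_0(2-\ell)$. Thus $|k-k^\circ|\le C\varepsilon_0k^\circ$, so $0\le k\le2$ for small $\varepsilon_0$.

To see that $k$ is optimal, let $z=U/\ell-n$, with $z_{s_3}=-n_{s_3}$. Then $(\ell n)'=\chi z$. By the product rule, $z_s+\int_{s_1}^s\beta a\tilde p\,d\sigma$ is a bounded martingale. On $I\times A$, the discounted marginal cost is therefore

$$
\beta_sc_s'(\dot k_s)=1+B_s+z_s=E_s\Big[\int_s^\infty\beta a(1+\tilde p)\,d\sigma+\Xi\Big],
$$

where $\Xi=1+z_{s_3}-\int_{s_3}^\infty\beta a\tilde p\,d\sigma$. For small $\varepsilon_0$ we have $\Xi\ge0$.

Let $k'\ge0$ be any plan with finite investment cost. Convexity, Fubini's theorem and $k_{s_3}=0$ show that its payoff minus that of $k$ is at most $-E[\Xi k'_{s_3}]\le0$. So $k$ is the optimal plan, with or without the upper bound.

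The process $n$ is linear in $\tilde p$. Let $n^\nu$ be the complex process obtained from $\tilde p(s)=e^{i\nu s}$. Summing over cohorts gives the formula for $Q$, with

$$
g_\varepsilon(\nu)=E\Big[1_A\int_{s_1}^{s_3}a_s\,\ell(s)\,n_s^\nu\,e^{-i\nu s}ds\Big].
$$

On $[s_1+\varepsilon,s_2]$ we have $\ell=1$, and $n^\nu$ is constant. The integral of $\chi/\ell^2$ over $[s_1,s_1+\varepsilon]$ is $1/2$. By right continuity of the filtration, this constant value tends in $L^2(\Omega)$ to

$$
\frac12\int_{s_1}^{s_2}m(s)e^{(-\lambda+i\nu)s}ds.
$$

The set $I$ contributes $O(\varepsilon)$ to $g_\varepsilon$. This proves pointwise convergence to (D.1). The convergence is locally uniform because the $g_\varepsilon$ are uniformly Lipschitz in $\nu$. $\square$

If $g_\varepsilon(\nu)$ is real and negative for some $\nu>0$, then the decreasing linear demand

$$
R'(Q)=1+(Q-Q^\circ)/g_\varepsilon(\nu)\tag{D.2}
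$$

makes $p(t)=1+\varepsilon_0\cos\nu t$ an equilibrium price.

**Proof of Theorem 4.7.** If (i) holds, Theorem 4.4 applies with $\rho=\lambda$. Suppose (i) fails. Then the set $\{a>0,\ a'>0\}$ has positive measure.

Choose a Lebesgue point $s_1$ of $s\mapsto a_s'\in L^1(\Omega)$ at which $\mathbb P(a_{s_1}>0,\ a_{s_1}'>0)>0$. For $s\ge s_1$, the profile

$$
m(s)=E_{s_1}a_s=a_{s_1}+\int_{s_1}^sE_{s_1}a_\sigma'\,d\sigma
$$

is almost surely locally absolutely continuous and integrable. Its difference quotients at $s_1$ converge in $L^1(\Omega)$ to $a'_{s_1}$. So with positive probability $m(s_1)>0$, and $m$ rises above $m(s_1)$ and later falls below it.

By continuity, and because the rationals are countable, there is a rational $s_2>s_1$ such that with positive probability

$$
0<m(s_1)<m(s_2)<e^{\lambda(s_2-s_1)}m(s_1).\tag{D.3}
$$

Choose a deterministic function $m^*$ satisfying (D.3) in the support of the law of $m$ in $W^{1,1}(s_1,s_2)$. Write

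$$
m_j=m^*(s_j),\qquad \zeta=e^{-\lambda(s_2-s_1)},\qquad \theta=\nu(s_2-s_1).
$$

Evaluate the product of the two integrals in (D.1) at $m^*$. By integration by parts and the Riemann–Lebesgue lemma, as $\nu\to\infty$ it equals

$$
\frac{e^{-\lambda s_1}}{\nu^2}\Big[(m_1-m_2e^{-i\theta})(m_1-\zeta m_2e^{i\theta})+o(1)\Big].
$$

By (D.3), the leading term in brackets is negative at $\theta\in2\pi\mathbb Z$. Its imaginary part is $m_1m_2(1-\zeta)\sin\theta$. Hence there is a compact interval of positive frequencies on which the product has negative real part, and at whose endpoints its imaginary parts have opposite signs.

These strict inequalities persist under small uniform perturbations. Let $A$ be the event that $m$ lies in a sufficiently small ball around $m^*$. It has positive probability, and the inequalities hold for $g_0$. They then hold for $g_\varepsilon$ when $\varepsilon$ is small. By the intermediate value theorem, $g_\varepsilon(\nu)$ is real and negative for some $\nu>0$. Choosing the demand (D.2) completes the proof. $\square$

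**Proof of Proposition 4.8.** Fix $\nu>2\pi/\bar s$. Apply Lemma D.1 to each group separately, with $s_1=0$ and $s_2=(2\pi+\theta_j)/\nu$ for group $j$. For small $\theta_j$, the limit (D.1) is a positive multiple of

$$
\frac{1-e^{-i\theta_j}}{i\nu}\cdot\frac{1-e^{-\lambda_js_2+i\theta_j}}{\lambda_j-i\nu}=C_j\,\theta_j\big(\lambda_j+i\nu+O(\theta_j)\big),\qquad C_j>0.
$$

Take small $\theta_1>0>\theta_2$, and then a small $\varepsilon$. The two responses $g^{(1)},g^{(2)}$ have imaginary parts of opposite signs. The number

$$
\frac{g^{(1)}}{|\operatorname{Im}g^{(1)}|}+\frac{g^{(2)}}{|\operatorname{Im}g^{(2)}|}
$$

is real and close to $(\lambda_1-\lambda_2)/\nu<0$.

Replacing a group's cost $c_s(v)$ by $\vartheta c_s(v/\vartheta)$, with $0<\vartheta\le1$, multiplies its plans and its response by $\vartheta$. We can therefore make the total response real and negative, and conclude by (D.2). $\square$

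**Proof of Theorem 5.1.** The payoff is upper semicontinuous, strongly concave in the control, and finite at the feasible control $u=0$. So there is a unique optimal control.

The revenue term is concave and Fréchet differentiable. Hence a feasible control is optimal if and only if it maximizes the linearized payoff, in which $R(Q)$ is replaced by $p(t)Q$, with $p=R'(Q)$ computed along that control.

Introduce the variables

$$
k_s^\tau=e^{\mu s}K(\tau+s,s),\qquad a_s=e^{-\mu s}\alpha(s)1_{[0,\bar s)}(s),\qquad c_s(v)=c_1(s,e^{-\mu s}v).
$$

The linearized payoff and the constraint then separate over birth dates $\tau$. For $\tau\ge0$, the cohort solves the deterministic problem (2.1) on $[0,\bar s]$, with no operating cost and the constraint $k\ge0$.

That problem has a unique solution, which depends on the price as in (3.2). These solutions therefore assemble into a square integrable control. It follows that, along the optimal trajectory, almost every cohort follows its own optimal plan.

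Conversely, suppose that all cohorts $\tau\in\mathbb R$ optimize at a constant or periodic price satisfying $p=R'(Q)$. For a cohort born before time zero, the remainder of its plan is optimal given its stock at time zero. The resulting control thus maximizes the linearized payoff, and is optimal.

(i) Since $Q\ge0$, all prices are at most $R'(0)$. By comparison, all cohort plans lie below the optimal plan at that constant price. Take a constant $\bar k$ above the maximum of this plan, so that imposing $k\le\bar k$ changes nothing. Let $h_s=0$ on $[0,\bar k]$, put $c_s(v)=v^2$ for $s>\bar s$, and add integrable terms to make the costs nonnegative.

Every optimal trajectory is now an equilibrium path, with $Q_0$ bounded and zero after $\bar s$. Assumptions 2.1 and 3.1 hold. Assumption 4.2 holds with $\rho=\lambda+\delta$, because $b_s=e^{(\delta-\mu)s}\alpha(s)1_{[0,\bar s)}(s)$ is nonincreasing.

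By Proposition 4.1 and the converse above, $\bar K(s)=e^{-\mu s}k_s^*$ is an equilibrium distribution. Theorem 4.5 gives the stated estimate, which also implies uniqueness.

(ii) The deterministic process $a$ is regular and is not nonincreasing. Apply the construction in the proof of Theorem 4.7. By (D.3), $s_2<\bar s$, so we may take $s_3<\bar s$. The costs and revenue obtained are deterministic and admissible, and the plans are optimal without an upper bound. By the converse above, the periodic equilibrium is an optimal trajectory. Its output is nonconstant. $\square$

## References

[1] R. Aïd, M. Basei, G. Ferrari, A stationary mean-field equilibrium model of irreversible investment in a two-regime economy, arXiv:2305.00541.

[2] E. Barucci, F. Gozzi, Investment in a vintage capital model, *Research in Economics* 52 (1998).

[3] J. Benhabib, A. Rustichini, Vintage capital, investment, and growth, *J. Econom. Theory* 55 (1991).

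[4] M. Boldrin, L. Montrucchio, On the indeterminacy of capital accumulation paths, *J. Econom. Theory* 40 (1986).

[5] W. A. Brock, J. A. Scheinkman, Global asymptotic stability of optimal control systems with applications to the theory of economic growth, *J. Econom. Theory* 12 (1976).

[6] P. Cardaliaguet, A. Porretta, Long time behavior of the master equation in mean field game theory, *Analysis & PDE* 12 (2019).

[7] S. Faggian, F. Gozzi, P. M. Kort, Optimal investment with vintage capital: equilibrium distributions, arXiv:1905.01222.

[8] G. Feichtinger, R. F. Hartl, P. M. Kort, V. M. Veliov, Anticipation effects of technological progress on capital accumulation: a vintage capital approach, *J. Econom. Theory* 126 (2006).

[9] F. Höfer, Convergence of potential mean-field games via Lyapunov methods, arXiv:2604.17639.

[10] H. A. Hopenhayn, Entry, exit, and firm dynamics in long run equilibrium, *Econometrica* 60 (1992).

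[11] H. A. Hopenhayn, E. C. Prescott, Stochastic monotonicity and stationary distributions for dynamic economies, *Econometrica* 60 (1992).

[12] S. N. Kružkov, First order quasilinear equations in several independent variables, *Math. USSR-Sbornik* 10 (1970).

[13] R. E. Lucas, E. C. Prescott, Investment under uncertainty, *Econometrica* 39 (1971).

[14] J. A. Scheinkman, Stability of separable Hamiltonians and investment theory, *Rev. Econom. Stud.* 45 (1978).

[15] D. M. Topkis, Minimizing a submodular function on a lattice, *Operations Research* 26 (1978).

[16] G. Zames, P. L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, *SIAM J. Control* 6 (1968).
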